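# Adaptive bandwidth choice and percolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A popular bandwidth rule moves outward along the sample autocorrelations, or the sample characteristic function, and stops at the first run of $K$ values below a threshold. In $d$ dimensions, the rule keeps a connected cluster of lattice frequencies. We take the threshold to be $c/\sqrt N$ and compare the mean integrated squared error with that of the best of all kernels, chosen with knowledge of the target. The data are either a Gaussian random field (spectral density) or an i.i.d. sample (probability density). The target is positive, and its Fourier transform satisfies decay and regularity conditions.

The comparison is governed by the percolation threshold $c_*$ of the modulus of a Gaussian field. If the Fourier transform decays geometrically and without gaps, the ratio of the two risks is bounded for $c>c_*$ and grows at least like a power of $N$ for $0<c<c_*$. For normal and Student densities, the ratio tends to one for every $c>c_*$. Under regular polynomial decay in dimension $d\ge2$, the ratio is again bounded for every $c>c_*$, with $K$ fixed. In dimension one, such decay requires $K$ of order $\log N$. The main tool is a sharp phase transition for the modulus of a Gaussian field with a positive Hölder spectral density.

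**Key words:** Bandwidth Choice, Density Estimation, Flat-top Kernels, Oracle Inequality, Percolation, Random Fields, Spectral Estimation.

# 1 Introduction

Let $f$ be a spectral density or a probability density in $d$ variables, to be estimated from $N$ observations. Write $R$ for its Fourier transform, i.e., the autocovariance or the characteristic function, and $\hat R$ for the sample version. In both problems, a kernel estimator has the form

$$\hat f_\lambda(x)=(2\pi)^{-d}\int e^{is\cdot x}\lambda(s)\hat R(s)\,ds. \tag{1}$$

Here $ds$ is counting measure on $\mathbf Z^d$ for a spectral density, and Lebesgue measure on $\mathbf R^d$ for a probability density. The window $\lambda$ encodes the bandwidth, order, shape and orientation of the kernel.

Suppose $\hat R(s)$ is unbiased with variance $v(s)$. Minimizing frequency by frequency shows that the smallest Mean Integrated Squared Error (MISE) of any nonrandom window is

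$$MISE^*=(2\pi)^{-d}\int\frac{|R(s)|^2v(s)}{|R(s)|^2+v(s)}\,ds; \tag{2}$$

see Watson and Leadbetter (1963). The window attaining (2) depends on $f$. In its most demanding form, bandwidth choice is the problem of approaching (2) using the data alone.

Politis (2003), building on Politis and Romano (1995), studied a simple empirical rule. One moves outward until $K_N$ consecutive values of $|\hat R|/\hat R(0)$ fall below $c\sqrt{\log N/N}$, where $K_N=o(\log N)$. One then uses a flat-top window that equals one up to that point. He found the growth rate of the selected lag for several explicit forms of $R$, and the rule underlies the block length selector of Politis and White (2004).

Similar rules with a threshold of order $1/\sqrt N$ were proposed by Kronmal and Tarter (1968), Chiu (1991), and Bernacchia and Pigolotti (2011). In several dimensions, stopping at the first gap means keeping the connected cluster of significant frequencies around the origin. This is how the fastKDE method of O'Brien et al. (2016) selects its frequencies. Two questions arise if such a rule is to compete with (2):

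(a) How low can the threshold be?

(b) How far ahead must one look?

The oracle results known to us concern other procedures. Blockwise shrinkage is sharp in one dimension (Rigollet, 2006; Efromovich, 2008). Goldenshluger and Lepski (2011) compete with the best vector of bandwidths for a given kernel. Thresholding every coefficient was studied by Paparoditis and Politis (2012) and, in $\mathbf R^d$, by Ammous, Dedecker and Duval (2023). The latter adapt to an unknown orientation, but their bound loses a factor $\log N$.

Our starting point is that a false discovery does no harm unless it is connected to the signal. The threshold therefore need not exceed the maximum of the noise; it only has to keep the noise from *percolating*. Let $e_N$ be the ratio of the rule's MISE to (2), and let $c_*$ be the percolation threshold of the limiting noise. Under the positivity and decay assumptions of Sections 2 and 3, we prove the following.

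- If $R$ decays geometrically and without gaps, $c_*$ is the exact answer to (a). The ratio $e_N$ is bounded for $c>c_*$, and it exceeds a power of $N$ for $0<c<c_*$. If the level sets of $|R|$ also have negligible boundary layers, then $e_N\to1$ for all $c>c_*$.
- If $d\ge2$ and $R$ decays slowly but without bottlenecks, any fixed look-ahead and any $c>c_*$ give $e_N=O(1)$. No logarithm is lost, and the shape of the level sets need not be known.
- If $d=1$ and $|R|$ decays like a power, every look-ahead of order $o(\log N)$ gives $e_N\to\infty$, for any $c$ bounded away from zero. A look-ahead of $\log N$ with a large constant $c$ gives $e_N=O(1)$.

To reach all the way down to $c_*$, we must show that noise clusters are small as soon as they are finite. We use the decision tree method of Duminil-Copin, Raoufi and Tassion (2019). Its use with Gaussian influence bounds and finite-range decompositions is due to Dewan and Muirhead (2023) and Muirhead (2024), who treat sets of the form $\{g>c\}$. We need $\{|g|>c\}$, which is not monotone in $g$, for an arbitrary positive Hölder spectral density, so we give a full proof. Percolation has also been used for signal detection under independent noise; see Arias-Castro and Grimmett (2013).

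Section 2 treats the spectral density and Section 3 the probability density. The proofs are in the appendix.

# 2 Spectral density function

Suppose $\{X_t,\ t\in\mathbf Z^d\}$ is a real stationary Gaussian field with mean zero, observed on $\{1,\dots,n\}^d$, and put $N=n^d$. Let $R(k)=EX_tX_{t+k}$ and

$$f(w)=(2\pi)^{-d}\sum_ke^{ik\cdot w}R(k),\qquad w\in[-\pi,\pi]^d.$$

Let $\hat R(k)$ be the average of the observed products $X_tX_{t+k}$. If there are none, then $\hat R(k)=0$ and the corresponding term of (2) is read as $R(k)^2$.

We write $|s|=\max_i|s_i|$ for a vector and $|A|$ for the measure of a set. The notation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. Our basic assumption is the following.

**(A)** *$|R(s)|\le C(1+|s|)^{-\alpha}$ for some $\alpha>d$, and $f>0$ on $[-\pi,\pi]^d$.*

## 2.1 The empirical rule and its critical threshold

Fix $c>0$ and an integer $K\ge1$, the *look-ahead*. A *path* is a sequence of distinct points of $\mathbf Z^d$ whose consecutive members are at distance at most $K$. Let

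$$D_N=\{k\in\mathbf Z^d:|k|\le N^{1/(2d)}\}.$$

Under (A), we have $R(k)=o(N^{-1/2})$ uniformly outside $D_N$.

**EMPIRICAL RULE (cluster version):** *Call $k\in D_N$ significant if $k=0$ or $|\hat R(k)|>c\hat R(0)/\sqrt N$. Let $\hat C$ be the set of points joined to the origin by a path of significant points. Let $\hat A$ be the set of all $s$ within distance $K$ of $\hat C$. Then let $\hat f$ be the estimator (1) whose window is the indicator of $\hat A$.*

For $d=1$, the largest element of $\hat C$ is the lag that precedes the first $K$ consecutive insignificant lags, as in Politis (2003). We measure performance by

$$e_N=MISE(\hat f)/MISE^*.$$

To describe the noise, let $\varphi$ be a positive function on the torus $[-\pi,\pi]^d$. Let $g$ be a centered stationary Gaussian field on $\mathbf Z^d$ with

$$Eg(j)\overline{g(k)}=\gamma(j-k),\qquad \gamma(k)=(2\pi)^{-d}\int e^{-ik\cdot w}\varphi(w)\,dw. \tag{3}$$

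The field is either real, in which case $\varphi$ is even, or circular complex, meaning that $Eg(j)g(k)=0$. Call $k$ *open* if $|g(k)|>c$. Let $\theta_r(c)$ be the probability that an open path joins the origin to a point of norm at least $r$, and define

$$c_*=\inf\{c>0:\ \theta_r(c)\to0\text{ as }r\to\infty\}. \tag{4}$$

**Theorem 2.1** *Let $\varphi$ be positive and Hölder continuous on the torus.*

*(i) For every $c>c_*$ there are $C,\kappa>0$ such that $\theta_r(c)\le C\exp(-r^\kappa)$ for all $r\ge1$.*

*(ii) If $d=1$, then $c_*=0$. If $d\ge2$, there is $\kappa>0$, not depending on $K$, such that*

$$\kappa\log(K+1)\le c_*^2\le4(\max\varphi)\log\{2(2K+1)^d\}.$$

Bartlett's formula suggests that the noise in the correlogram at large lags behaves like the real field with

$$\varphi=\{(2\pi)^df/R(0)\}^2. \tag{5}$$

Under (A), this function is positive and Hölder continuous. For the rest of Section 2, $c_*$ refers to (5).

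## 2.2 Performance of the rule

A rule that stops at the first gap cannot find signal beyond a gap. Hence some condition must connect the important lags to the origin. Either of the following will do.

**(G) Geometric ascent.** *There are $\eta>0$ and $\mu>1$ such that every $s$ has a path $k_0,k_1,\dots,k_m=0$ with $|k_0-s|\le K$ and*

$$|R(k_i)|\ge\eta\mu^i|R(s)|\qquad\text{for all }i.$$

**(W) Wide corridors.** *We have $d\ge2$, and there is $\eta\in(0,1]$ with the following property. Every $s$ has a nearest-neighbor path from a point $k_0$, with $|k_0-s|\le K$, to the origin. The path lies in $\{k:|k|\le|s|/\eta\}$, and $|R(j)|\ge\eta|R(s)|$ at all lattice points $j$ within distance $\eta\log(1+|s|)$ of it.*

For the exact constant, we need the level sets $\Omega(t)=\{s:|R(s)|>t\}$ to have negligible boundary layers. Write $A^{+r}$ for the set of all $s$ within distance $r$ of $A$.

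**(F)** *For all $r>0$ and $\epsilon\in(0,1)$, we have $|\Omega(\epsilon t)^{+r}|/|\Omega(t)|\to1$ as $t\to0$.*

**Remark 2.1** Condition (G) implies exponential decay. It holds for white noise, and whenever the support of $R$ is finite and connected by paths. Both (G) and (F) hold for $R(k)=\prod_i\rho_i^{|k_i|}$ with $0<|\rho_i|<1$. Since paths may jump, (G) allows $R$ to have zeros.

Condition (W) is meant for slower decay. For $d\ge2$ it holds if $|R(s)|\asymp(1+\sum_i|s_i|^{\alpha_i})^{-1}$ in some linear coordinate system, with all $\alpha_i>d$. To see this, let the path follow the segment from $s$ to the origin.

Our main result is the following.

**Theorem 2.2** *Assume (A), and keep $K$ and $c$ fixed as $N\to\infty$.*

*(i) If $c>c_*$ and either (G) or (W) holds, then $e_N=O(1)$.*

*(ii) If, in addition, (F) holds, then $e_N\to1$.*

*(iii) If $0<c<c_*$ and (G) holds, then $e_N\ge N^{1/(12d)}$ for all large $N$.*

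*(iv) The conclusions of (i) and (ii) remain true if $c$ is replaced by the data-based value*

$$\hat c=3\sqrt{\log\{2(2K+1)^d\}}\sum_{k\in\mathbf Z^d,\ |k|\le\log N}|\hat R(k)|/\hat R(0).$$

**Remark 2.2** By Theorem 2.1 (ii), the necessary inflation of the threshold in dimension $d\ge2$ is of order $\sqrt{\log(K+1)}$. It is determined by the look-ahead and does not grow with the sample size. Part (iv) makes the rule fully automatic, although $\hat c$ is deliberately conservative.

**Remark 2.3** Part (iii) can apply to ordinary significance bands. For white noise, the values of $g$ are independent, and $P(|g(0)|>c_*)$ is the critical probability of Bernoulli site percolation. With $d=3$ and $K=5$, criterion (9) of the appendix gives $c_*>2$. Thus the usual $\pm2/\sqrt N$ bands lose a power of $N$ in that case.

## 2.3 The look-ahead in one dimension

In two or more dimensions, the cluster can go around an accidental patch of insignificant lags. On the line it cannot. This does not matter under (G), where Theorem 2.2 applies for every $c>0$, but it does matter under polynomial decay.

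**Theorem 2.3** *Let $d=1$. Assume (A), and $|R(s)|\asymp(1+|s|)^{-\alpha}$.*

*(i) If $K=K_N=o(\log N)$ and $c=c_N$ is any sequence bounded away from zero, then $e_N\to\infty$.*

*(ii) If $K=\lceil\log N\rceil$ and $c$ is a sufficiently large constant, depending on $f$, then $e_N=O(1)$.*

**Remark 2.4** Part (i) covers all the tuning sequences allowed in Politis (2003). Its proof applies equally to the trapezoidal window used there, which vanishes beyond twice the selected lag. Our criterion is the MISE, whereas that paper considers pointwise errors.

# 3 Probability density function

Now let $X_1,\dots,X_N$ be i.i.d. in $\mathbf R^d$ with continuous density $f$. For $s\in\mathbf R^d$, put

$$R(s)=Ee^{-is\cdot X_1},\qquad \hat R(s)=N^{-1}\sum_{t=1}^Ne^{-is\cdot X_t}.$$

Then (2) holds with $v(s)=(1-|R(s)|^2)/N$.

We use the rule of Section 2.1 word for word. Significance is checked on the grid $\mathbf Z^d$, while $\hat A$ is now a union of cubes in $\mathbf R^d$. Any other fixed grid is obtained by a linear transformation of the data. In conditions (A), (G), (W) and (F), the variable $s$ now ranges over $\mathbf R^d$.

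The noise field is the circular complex field (3) with $\gamma(k)=R(k)$. Thus $\varphi$ is the continuous version of

$$(2\pi)^d\sum_{j\in\mathbf Z^d}f(x+2\pi j).$$

It is positive and Hölder continuous under (A), and $c_*$ is again defined by (4). One more assumption ensures that the grid points are representative of the frequencies near them.

**(B)** *$E|X_1|^a<\infty$ for some $a\in(0,2]$. Also, for some $\eta>0$ and all $k\in\mathbf Z^d$, the set $\{s:|s-k|\le1,\ |R(s)|\ge\eta|R(k)|\}$ has measure at least $\eta$.*

**Theorem 3.1** *Under the additional assumption (B), Theorems 2.2 and 2.3 hold for the probability density.*

**Corollary 3.2** *Let $f$ be a nondegenerate normal or Student density on $\mathbf R^d$, where $d\ge2$, and fix $K\ge1$. Then $0<c_*<\infty$, and*

$$\lim_{N\to\infty}e_N=\begin{cases}1&\text{if }c>c_*,\\ \infty&\text{if }0<c<c_*.\end{cases}$$

**Remark 3.1** We make no claim at $c=c_*$. Failure below $c_*$ is proved under (G) only, and the exponent $1/(12d)$ is not meant to be sharp. The grid is fixed throughout, and $c_*$ depends on it.

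# 4 Appendix: Technical proofs

The letters $C$ and $\kappa$ denote positive constants that do not depend on $N$ and may change from line to line. Complex vectors are regarded as real vectors of twice the dimension. We write $B(x,r)=\{k\in\mathbf Z^d:|k-x|\le r\}$.

Besides standard probability inequalities, we use three published results.

**(R1)** (O'Donnell et al., 2005; for general coordinate spaces, see Duminil-Copin et al., 2019.) Suppose an event $E$ is determined by an algorithm that successively queries finitely many independent variables $W_e$. Let $\pi_e$ be the probability that $W_e$ is queried. Let $I_e$ be the probability that resampling $W_e$ changes the indicator of $E$. Then

$$P(E)(1-P(E))\le\sum_e\pi_eI_e.$$

**(R2)** (Zaitsev, 1987, with a weakened power of the dimension.) Consider a sum of independent centered vectors in $\mathbf R^m$, each of Euclidean norm at most $b$. For each $\delta>0$, it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\delta$ with probability at most

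$$Cm^3\exp\{-\kappa\delta/(m^3b)\}.$$

The constants are absolute.

**(R3)** (Kesten, 1986, Lemma 2.23; Timár, 2013.) Say that $j$ and $k$ *touch* if $|j-k|=1$. Let $d\ge2$, and let $S\subset\mathbf Z^d$ be finite and connected under touching. Consider the points that touch $S$ and lie in the unbounded nearest-neighbor component of $\mathbf Z^d\setminus S$. They form a set that is connected by nearest-neighbor steps.

PROOF OF THEOREM 2.1. We prove part (i) in four steps.

*Step 1: a finite-range decomposition.* Let $\beta\in(0,1)$ be a Hölder exponent of $\varphi$, and let $[\cdot]$ be the corresponding seminorm. Put

$$a_j=4^{-j}\min\varphi,\qquad M=\max(2,\max\varphi/\min\varphi),\qquad\varphi_0=\varphi.$$

Suppose that $a_j\le\varphi_j\le Ma_j$. Let $u_j=(\varphi_j-3a_j/8)^{1/2}$, and let $p_j$ be its Fejér mean of degree $L^{j+1}$ in each variable. Set $\varphi_{j+1}=\varphi_j-p_j^2$.

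Fejér means increase neither the supremum norm nor the seminorm, and $[u_j]\le[\varphi_j]/\sqrt{a_j}$. Hence

$$[\varphi_{j+1}]\le(1+2\sqrt M)[\varphi_j],\qquad \|p_j^2-u_j^2\|_\infty\le C[\varphi_j]L^{-\beta(j+1)}.$$

If the integer $L$ is large enough, the last bound is at most $a_j/8$ for every $j$. Then $a_{j+1}\le\varphi_{j+1}\le2a_{j+1}$, and the induction continues.

Thus $\varphi=\sum_jp_j^2$, and we may write

$$g=\sum_{j\ge0}q_j*W_j.$$

Here the $W_j$ are independent white noises of the same type as $g$, and $q_j$ is the sequence of Fourier coefficients of $p_j$. It is supported in $B(0,L^{j+1})$ and satisfies $\|q_j\|_2\le C2^{-j}$. It is real when $\varphi$ is even.

*Step 2: influences.* Fix $r\ge1$, and let $E$ be the event defining $\theta_r(c)$. It depends only on the sites of $\Lambda=B(0,r+K)$.

Fix $J$. For each $j<J$, split $W_j$ into cubes of side $L^{j+1}$, called blocks of level $j$. Such a block $e$ affects $g$ only on a set $S_e$ of $(3L^{j+1})^d$ sites. Each site belongs to $3^d$ of these sets per level. Treat the restriction of $\sum_{j\ge J}q_j*W_j$ to $\Lambda$ as a single block of level $J$, with $S_e=\Lambda$.

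Let $\Phi$ be the multilinear extension of the indicator of $E$, viewed as a function of the indicators of open sites. It is nondecreasing in each coordinate. Let $\chi$ be a smooth nondecreasing function that rises from 0 to 1 on $[0,\epsilon]$, and put

$$H(g)=\Phi\big((\chi(|g(x)|-c))_{x\in\Lambda}\big),\qquad w_x(g)=\partial_x\Phi\cdot\chi'(|g(x)|-c)\ge0.$$

Then $\sum_xEw_x=-\frac{d}{dc}EH(g)$.

Now replace a block $W_e$ of level $j$ by $W_e\cos t+W_e'\sin t$, where $W_e'$ is an independent copy. The resulting field $g_t$ has the law of $g$. Its derivative $\dot g_t$ is independent of $g_t$ and satisfies $E|\dot g_t(x)|\le C2^{-j}$. The modulus is 1-Lipschitz, so

$$E|H(g_{\pi/2})-H(g_0)|\le\int_0^{\pi/2}\sum_{x\in S_e}E\{w_x(g_t)|\dot g_t(x)|\}\,dt\le C2^{-j}\sum_{x\in S_e}Ew_x.$$

Sum over the blocks of level $j$, integrate in $c$, and let $\epsilon\to0$. For $0<c_1<c_2$ this gives

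$$\int_{c_1}^{c_2}\sum_{e\text{ of level }j}I_e\,dc\le C2^{-j}\theta_r(c_1). \tag{6}$$

*Step 3: exploration.* Put $\theta_0=1$ and $\bar\theta_r=r^{-1}\sum_{t=0}^{r-1}\theta_t$. Choose $m$ uniformly in $\{1,\dots,r\}$. Examine the sites of the shell $\{x:m\le|x|<m+K\}$, and then explore their open clusters in $\Lambda$. To examine a site, query all blocks that affect it. Every path realizing $E$ meets the shell, so this algorithm determines $E$.

A site outside the shell is examined only if a site within distance $K$ of it is joined to the shell by an open path. By stationarity and averaging over $m$, each site is examined with probability at most $C\bar\theta_r$.

Choose $\zeta\in(0,1]$ with $L^{d\zeta}<2$. A block of level $j<J$ is queried with probability at most

$$\min(1,CL^{dj}\bar\theta_r)\le CL^{d\zeta j}\bar\theta_r^{\,\zeta}.$$

Apply (R1), average over $m$, use (6), and let $J\to\infty$. We obtain

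$$\int_{c_1}^{c_2}\theta_r(1-\theta_r)\,dc\le C\bar\theta_r(c_1)^\zeta\,\theta_r(c_1). \tag{7}$$

Fix $c_0\in(c_*,c)$. At levels above $c_0$, we have $1-\theta_r\ge P(|g(0)|\le c_0)>0$. So (7) shows that $\theta_r$ is at least halved whenever the level increases by $C\bar\theta_r^{\,\zeta}$. Therefore

$$\theta_r(b+x)\le2\exp\{-\kappa x\,\bar\theta_r(b)^{-\zeta}\}\qquad\text{for }b\ge c_0,\ x>0. \tag{8}$$

*Step 4: iteration.* Suppose $\bar\theta_r(b)\le\epsilon$, where $\epsilon$ is small, and put $b'=b+\epsilon^{\zeta/2}$. By (8), $\theta_r(b')\le\epsilon/4$. Hence

$$\bar\theta_{4r}(b')\le\tfrac14\bar\theta_r(b')+\tfrac34\theta_r(b')\le\epsilon/2.$$

Since $\bar\theta_r(c_0)\to0$, we can start at $b=c_0$ with $\epsilon$ so small that

$$\sum_{i\ge0}(2^{-i}\epsilon)^{\zeta/2}\le(c-c_0)/2.$$

Iteration gives $\bar\theta_r((c+c_0)/2)\le Cr^{-1/2}$ for all $r$. One more use of (8) proves (i).

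We turn to (ii). If $d=1$, a run of $K$ closed sites has positive probability for every $c>0$. By ergodicity, such runs occur on both sides of the origin, so $c_*=0$.

On any set $S$, the covariance matrix of $g$ has norm at most $\max\varphi$. Hence

$$E\exp\Big\{\sum_{k\in S}|g(k)|^2/(4\max\varphi)\Big\}\le2^{|S|}.$$

A given path of $m$ sites is therefore open with probability at most $\{2e^{-c^2/(4\max\varphi)}\}^m$. At most $(2K+1)^{dm}$ such paths start at the origin, which gives the upper bound.

For the lower bound, write $g=g'+\sqrt{\min\varphi}\,Z$, where $Z$ is a white noise of unit variance independent of $g'$. Given $g'$, the sites are open independently. By Anderson's inequality, each is open with probability at least

$$p=P(\sqrt{\min\varphi}\,|Z(0)|>c).$$

Partition $\mathbf Z^d$ into cubes of side $\lceil K/2\rceil$. Points of touching cubes are within distance $K$. For $d\ge2$, the graph of touching cubes contains the triangular lattice, whose critical site probability is $1/2$. Thus $c<c_*$ whenever

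$$(1-p)^{\lceil K/2\rceil^d}<1/2. \tag{9}$$

This holds if $c^2\le\kappa\log(K+1)$ with $\kappa$ small. □

From now on we treat the two statistical settings together. We assume (A), and also (B) for the probability density. By rescaling in the spectral case, we may take $R(0)=1$. Put

$$\xi(s)=\sqrt N\{\hat R(s)-R(s)\},\qquad \ell(s)=\sqrt N|R(s)|,\qquad V_\delta=\{k\in\mathbf Z^d:\ell(k)>\delta\}.$$

A quantity is *negligible* if it is $O(N^{-q})$ for every $q$, uniformly over the points and sets involved. We denote such quantities by $\nu_N$.

Let $G$ be the following centered Gaussian field on $\mathbf Z^d$. In the spectral case, it is real with covariance $\gamma(j-k)+\gamma(j+k)$. In the density case, it has the covariance structure of $\xi$, namely

$$EG(j)\overline{G(k)}=R(j-k)-R(j)\overline{R(k)},\qquad EG(j)G(k)=R(j+k)-R(j)R(k).$$

Let $\tau(t)=\sum_{|k|\ge t/2}|\gamma(k)|$. Since $\gamma=R*R$ or $\gamma=R$, we have $\tau(t)\le Ct^{d-\alpha}$. Under (G), $\tau$ decays exponentially.

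Call $S\subset D_N$ *small* if $|S|\le N^{1/10}$ and $S\cap(-S)=\emptyset$.

**Lemma 4.1** *Fix $\delta>0$, and let $S$ be small.*

*(a) The covariance matrix of $G$ on $S$ has all its eigenvalues in $[\kappa,C]$.*

*(b) There is a coupling with $P(\max_S|\xi-G|>\delta)\le\nu_N$.*

*(c) If $|j+k|\ge t$ for all $j,k\in S$, there is a coupling with*

$$P(\max_S|G-g|>\delta)\le C|S|e^{-\kappa/\tau(t)}.$$

*(d) In the range $|s|\le2N^{1/(2d)}$, we have $E|\xi(s)|^4\le C$, and $E|\xi(s)|^2\to\gamma(0)$ as $N,|s|\to\infty$. Also $P(|\hat R(0)-1|>\delta)\le\nu_N$.*

PROOF. (a) In the spectral case,

$$Var\Big(\sum_Sb_kG(k)\Big)=2(2\pi)^{-d}\int\Big(\sum_Sb_k\cos k\cdot w\Big)^2\varphi(w)\,dw.$$

In the density case,

$$Var\Big(\mathrm{Re}\sum_Sb_kG(k)\Big)=\min_{y\in\mathbf R}\,(2\pi)^{-d}\int\Big(\mathrm{Re}\sum_Sb_ke^{-ik\cdot w}-y\Big)^2\varphi(w)\,dw.$$

Bound $\varphi$ above and below, and use orthogonality.

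(c) The covariance matrices $\Sigma_G$ and $\Sigma_g$ differ by terms with entries $\gamma(j+k)$ and, in the density case, by terms of rank one. By the row-sum bound, their difference has norm at most $C\tau(t)$. Apply $\Sigma_G^{1/2}$ and $\Sigma_g^{1/2}$ to the same standard normal vector, and use

$$\|\Sigma_G^{1/2}-\Sigma_g^{1/2}\|^2\le\|\Sigma_G-\Sigma_g\|.$$

Each coordinate of $G-g$ is then Gaussian with variance at most $C\tau(t)$, which proves (c).

(b), (d) In the density case, (b) is (R2) with summands of norm at most $2\sqrt{|S|/N}$, and (d) is immediate.

In the spectral case, $X$ is obtained from a Gaussian white noise $\varepsilon$ by the filter with transfer function $\varphi^{1/4}$. Let $p$ be the Fejér mean of this function of degree $\lfloor\sqrt n\rfloor$. Then $\|p-\varphi^{1/4}\|_\infty\le CN^{-\kappa}$. Let $Y$ be obtained by applying the filter $p$ to the periodic extension of $\varepsilon$ from the observation cube. Define

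$$\xi'(k)=N^{-1/2}\sum_{t\in\{1,\dots,n\}^d}(Y_tY_{t+k}-EY_tY_{t+k}).$$

We use the following consequence of Wick's formula. If $U,U'\in\mathbf R^m$ are centered and jointly Gaussian, with covariance matrices of norms $u,u'$, then $Var(U\cdot U')\le2muu'$.

Let $|k|\le2\sqrt n$. By this bound, replacing the filter by $p$ changes the centered statistic $\xi(k)$ by $O(N^{-\kappa})$ in $L^2$. Passing to $Y$ then changes or adds only $O(N/\sqrt n)$ products. It also changes the normalization by a factor $1+O(n^{-1/2})$. Hence

$$E|\xi(k)-\xi'(k)|^2\le CN^{-\kappa}.$$

All moments of a quadratic Gaussian polynomial are controlled by its second moment. Thus $P(\max_S|\xi-\xi'|>\delta)\le\nu_N$.

The discrete Fourier transform gives

$$\xi'(k)=N^{-1/2}\sum_wp(w)^2(E_w-1)\cos k\cdot w,$$

where $w$ runs over the $N$ Fourier frequencies. The variables $E_w=E_{-w}$ are independent across the classes $\{w,-w\}$. They are standard exponential, except that they are $\chi^2_1$ when $w=-w$ modulo $2\pi$.

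Averaging over the Fourier frequencies integrates trigonometric polynomials of degree below $n$ exactly. Therefore, for large $n$,

$$E\xi'(j)\xi'(k)=2(2\pi)^{-d}\int p(w)^4\cos(j\cdot w)\cos(k\cdot w)\,dw.$$

This gives $E\xi(k)^2=\gamma(0)+\gamma(2k)+o(1)$ uniformly, and (d) follows by the same control of moments. It also shows that the covariance matrices of $\xi'$ and $G$ on $S$ differ by $O(N^{-\kappa})$ in norm.

Finally, truncate the $E_w$ at $\log^2N$. The probability that this changes any of them is negligible, and so are the changes in the means and covariances. Apply (R2) to the recentered summands, whose norms are at most $C(\log N)^2\sqrt{|S|/N}$. Then pass to $G$ by the coupling used in (c). Since $\delta$ is arbitrary, (b) follows. □

We record two consequences. First, on a small set we can write

$$G=G'+\sigma Z, \tag{10}$$

where $\sigma>0$ is fixed, and $Z$ has independent standard normal real coordinates and is independent of $G'$.

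Second, let $S\subset D_N\setminus\{0\}$ with $|S|\le N^{1/10}$. For all $u$ above a fixed constant,

$$P(|\xi(k)|\ge u\text{ for all }k\in S)\le e^{-\kappa u^2|S|}+\nu_N. \tag{11}$$

Indeed, $S$ has a small subset of at least half its size. On that subset, use parts (a) and (b), together with the exponential moment bound from the proof of Theorem 2.1 (ii).

By part (d), we may always assume that $\hat R(0)$ is as close to one as we wish.

**Lemma 4.2** *The following hold for large $N$.*

*(a) If $c-4\delta>c_*$, then for every $q$,*

$$P(s\in\hat A)\le C_q\{1+\mathrm{dist}(s,V_\delta)\}^{-q}.$$

*(b) Under (G) or (W), for any fixed $c>0$,*

$$P(s\notin\hat A)\le Ce^{-\kappa\ell(s)^2}+\nu_N.$$

PROOF. (a) Put $t=\mathrm{dist}(s,V_\delta)$. Since $0\in V_\delta$, we have $t\le|s|$. We may assume that $t$ is large. We may also assume $|s|\le2N^{1/(2d)}$, since otherwise $s\notin\hat A$.

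If $s\in\hat A$, then one of the boundedly many $k$ with $|k-s|\le K$ lies in $\hat C$. For such a $k$, put

$$r=\lfloor t^{1/10}\rfloor,\qquad S=B(k,r+K)\cap D_N.$$

The set $S$ is small and misses $V_\delta$, and $|i+j|\ge t$ for all $i,j\in S$.

A significant path from $k$ to the origin reaches distance $r$ from $k$ inside $S$. Along this part of the path, $|\xi|>c-2\delta$. By Lemma 4.1,

$$P(k\in\hat C)\le\theta_r(c-4\delta)+C|S|\exp(-\kappa t^{\alpha-d})+\nu_N.$$

Each term is $O(t^{-q})$. For the first we use Theorem 2.1, and for the last we use $t\le2N^{1/(2d)}$.

(b) We may assume that $\ell=\ell(s)$ exceeds a large constant. Every site $j$ used below has $\ell(j)\ge\eta\ell\ge1$, so it lies in $D_N$. If such a site is insignificant, then $j\ne0$ and $|\xi(j)|\ge\ell(j)/2$.

Under (G), the event $s\notin\hat A$ forces some $k_i$ to be insignificant. By (11), its probability is at most

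$$\sum_{i\ge0}\exp(-\kappa\mu^{2i}\ell^2)+\nu_N,$$

which is of the required form.

Under (W), for each $j$ on the given path, put

$$r(j)=\lfloor\eta^2\log\{1+\min(|j|,|j-k_0|)\}\rfloor.$$

Since $|j|\le|s|/\eta$, we have $r(j)\le\eta\log(1+|s|)=O(\log N)$. Call $j$ *bad* if it starts a chain of $r(j)+1$ distinct insignificant sites, each touching the next.

Suppose that no $j$ is bad. Then both endpoints of the path are significant. If $j$ is insignificant, its insignificant component under touching lies in $B(j,r(j)-1)$, a cube containing neither endpoint. The exterior boundary of this component is significant, and it is connected by (R3). We can follow that boundary from just before the path first enters the component to just after it last leaves it. Doing so for each component in turn gives $k_0\in\hat C$, and hence $s\in\hat A$.

By (11), it follows that

$$P(s\notin\hat A)\le\sum_j3^{dr(j)}\exp\{-\kappa\ell^2(r(j)+1)\}+\nu_N.$$

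For large $\ell$, the $j$th term is at most $e^{-\kappa\ell^2/2}\{1+\min(|j|,|j-k_0|)\}^{-d-1}$. Summing over $j$ proves (b). □

PROOF OF THEOREM 2.2, IN BOTH SETTINGS. By Parseval's identity,

$$(2\pi)^dN\,MISE(\hat f)=E\int_{\hat A}|\xi(s)|^2ds+\int\ell(s)^2P(s\notin\hat A)\,ds=:\mathcal V+\mathcal B. \tag{12}$$

We first show that

$$(2\pi)^dN\,MISE^*=\int\frac{\ell^2Nv}{\ell^2+Nv}\,ds\ \asymp\ U_N:=\int\min(\ell^2,1)\,ds\ \ge\ \kappa|V_\delta|. \tag{13}$$

The upper comparison holds because $Nv(s)\le C$ for $|s|\le N^{1/(2d)}$, while $\ell\le1$ elsewhere.

For the lower comparison in the spectral case, note that $\hat R(k)$ is a Gaussian quadratic form. Its matrix has squared Hilbert–Schmidt norm at least $1/(2N)$. The covariance matrix of the data is bounded below, so $Nv\ge\kappa$.

In the density case, $Nv=1-|R|^2\ge\kappa$ outside any fixed neighborhood of the origin. The contribution to $U_N$ of a small such neighborhood is comparable to that of a shell around it, on which $|R|\ge1/2$.

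The last inequality in (13) is immediate for counting measure, and it follows from (B) for Lebesgue measure. In particular, $U_N\ge\kappa$.

(i) Choose $\delta\in(0,1)$ with $c-4\delta>c_*$. By the Cauchy–Schwarz inequality and the two lemmas,

$$\mathcal V\le C\int P(s\in\hat A)^{1/2}ds\le C\sum_{k\in V_\delta}\int(1+|s-k|)^{-d-1}ds\le C|V_\delta|, \tag{14}$$

and

$$\mathcal B\le C\int\ell^2e^{-\kappa\ell^2}ds+o(1). \tag{15}$$

Both are $O(U_N)$, which proves (i).

(ii) Let $\omega_N=|\Omega(N^{-1/2})|$. Condition (F) implies that $\omega_N\to\infty$ and that $|\Omega(t)|$ is slowly varying at zero.

Suppose $\psi$ is absolutely continuous, $\psi(0)=0$, and $\psi'$ is bounded and integrable. Potter's bound and dominated convergence give

$$\int\psi(\ell(s))\,ds=\int_0^\infty\psi'(u)\,|\Omega(u/\sqrt N)|\,du=\{\psi(\infty)+o(1)\}\,\omega_N.$$

Thus $U_N\sim\omega_N$, and $\mathcal B=o(\omega_N)$ by (15).

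In (13), any bounded set contributes $O(1)$. The region $|s|>N^{1/(2d)}$, where $\ell=o(1)$, contributes $o(\omega_N)$. So Lemma 4.1 (d) gives

$$(2\pi)^dN\,MISE^*\sim\gamma(0)\,\omega_N.$$

It remains to evaluate $\mathcal V$. By (F), the set $\Omega(\delta/\sqrt N)^{+r}$ contributes at most $\{\gamma(0)+o(1)\}\omega_N$. As in (14), its complement contributes at most $C|V_\delta|/r\le C\omega_N/r$. In the other direction, for any fixed $u$,

$$\mathcal V\ge\int_{\{\ell>u\}}\big\{E|\xi(s)|^2-CP(s\notin\hat A)^{1/2}\big\}ds\ge\{\gamma(0)-Ce^{-\kappa u^2}+o(1)\}\,\omega_N.$$

Letting $r,u\to\infty$ gives $\mathcal V\sim\gamma(0)\omega_N$, which proves (ii).

(iii) The field $G$ is symmetric about the origin, so we compare it with $g$ only inside a half-space. We first find a noise cluster of large expected size there, and then attach it to the signal.

Choose $\delta\le c/4$ with $c+4\delta<c_*$. Let $r=\lfloor N^{1/(11d)}\rfloor$ and $Q=B(0,r)$. In the set $\{|g|>c+4\delta\}$, each site lies in an infinite cluster with a fixed positive probability. Such a site of $Q$ is joined *within $Q$* to one of the $O(r^{d-1})$ sites at distance less than $K$ from a face. Hence one of these sites, say $y$, satisfies

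$$E\,|\{k\in Q:\ k\text{ is joined to }y\text{ in }Q\cap\{|g|>c+4\delta\}\}|\ge\kappa r. \tag{16}$$

Suppose the face is the one with the smallest first coordinate; the other cases differ only in notation. Let $z$ be a point of $V_\delta$ with the largest first coordinate. Put $m=\lceil\sqrt{\log N}\,\rceil$, and translate $Q$ and $y$ so that

$$y=z+(m,0,\dots,0).$$

By stationarity, (16) is preserved. Since $R$ decays exponentially, $|z|=O(\log N)$, and so $Q\subset D_N$. Moreover, $Q$ misses $V_\delta$, and $|j+k|\ge m$ for all $j,k\in Q$. The failure probability in Lemma 4.1 (c), applied to $Q$, is therefore negligible.

Let $\Gamma$ consist of the straight lattice segment from $y$ to $z$, together with the path that (G) provides for $z$. Let

$$\Gamma'=\{k\in\Gamma:\ell(k)\le\log N\}.$$

By (G), $|\Gamma'|\le m+C\log\log N$. By (11), all sites of $\Gamma\setminus\Gamma'$ are significant outside an event of negligible probability.

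A point and its negative are significant together. We may therefore choose one representative from each pair $\{k,-k\}$, and regard $Q\cup\Gamma'$ as a small set containing $Q$. Call a site of this set *marked* if

$$|\sqrt NR(k)+G(k)|>c+2\delta.$$

Let $Y$ be the size of the marked cluster of $y$ within $Q$. By (16) and Lemma 4.1 (c), $EY\ge\kappa r$.

Given $G'$ in (10), the sites are marked independently. By Anderson's inequality, each is marked with probability at least some fixed $p>0$. Since $Y$ is increasing in the set of marked sites,

$$E[Y;\ \text{all of }\Gamma'\text{ is marked}]\ge p^{|\Gamma'|}EY\ge rN^{-o(1)}.$$

Under the coupling of Lemma 4.1 (b), marked sites are significant outside an event of negligible probability. Hence

$$E|\hat C\cap Q|\ge rN^{-o(1)}.$$

At the points of $\hat C\cap Q$, we have $|\xi|\ge c-2\delta\ge c/2$. In the spectral case, this gives $\mathcal V\ge rN^{-o(1)}$.

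In the density case, take $|u|\le(\log N)^{-3/a}$. By (B),

$$E|e^{-iu\cdot X_1}-1|^2\le C(\log N)^{-3}.$$

Bernstein's inequality then gives $P(|\xi(k+u)-\xi(k)|>c/4)\le\nu_N$. Integrating over these $u$ and summing over $k\in Q$, we again get $\mathcal V\ge rN^{-o(1)}$.

Finally, exponential decay gives $U_N=O((\log N)^d)$. By (12) and (13), $e_N\ge N^{1/(11d)-o(1)}$, which proves (iii).

(iv) Let $H=\sum_{k\in\mathbf Z^d}|R(k)|$. In both settings, $\max\varphi\le H^2$. By (11), the sum in the definition of $\hat c$ is within any fixed distance of $H$, outside an event of negligible probability.

By Theorem 2.1 (ii), $\hat c$ then lies in a fixed interval $[c_1,c_2]$ with $c_1>c_*$. The set $\hat A$ decreases with the threshold, so both parts of Lemma 4.2 remain valid. These are the only properties of the rule used in (i) and (ii). □

PROOF OF THEOREM 2.3, IN BOTH SETTINGS. Put $T=N^{1/(2\alpha)}$, so that $U_N\asymp T$. In part (i), let $c=\inf_Nc_N$.

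Let $S\subset D_N$ be an interval of $M=\lfloor\min(\sqrt T,N^{1/10})\rfloor$ positive integers. Call $k\in S$ *quiet* if $|\sqrt NR(k)+G(k)|\le c/4$. Under the coupling of Lemma 4.1 (b), quiet sites are insignificant outside an event of negligible probability.

Using (10), put $z_k=\sqrt NR(k)+G'(k)$. We have the elementary inequality

$$P(|z+\sigma Z(k)|\le b)\ge e^{-|z|^2/(2\sigma^2)}P(\sigma|Z(k)|\le b).$$

Apply it after removing from $z_k$ a part of modulus at most $c/8$. It shows that, given $G'$, site $k$ is quiet with probability at least $e^{-\Psi_k}$, where

$$\Psi_k=\frac{(|z_k|-c/8)_+^2}{2\sigma^2}-\log P(\sigma|Z(k)|\le c/8).$$

Split $S$ into disjoint runs of length $K$. If $\sum_S\Psi_k\le\beta M$, then at least $M/(3K)$ of these runs have sum at most $3\beta K$. By conditional independence, on that event,

$$P(\text{no run is entirely quiet}\mid G')\le\exp\{-e^{-3\beta K}M/(3K)\}. \tag{17}$$

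(i) Fix $\epsilon>0$, and place $S$ in $[\epsilon T/2,\epsilon T]$. There $E\Psi_k$ is bounded by a constant depending on $\epsilon$. Take $\beta$ to be twice that constant. By Markov's inequality, (17) applies with probability at least $1/2$. Its right side tends to zero because $K=o(\log N)$.

So, with probability at least $1/3$, the set $S$ contains a run of $K$ insignificant sites. By symmetry, $\hat A\subset[-2\epsilon T,2\epsilon T]$ on this event. Therefore

$$\mathcal B\ge\tfrac13\int_{|s|>2\epsilon T}\ell^2\,ds\ge\kappa\epsilon^{1-2\alpha}T$$

for large $N$, with $\kappa$ independent of $\epsilon$. Letting $\epsilon\to0$ proves (i).

(ii) Place $S$ in $[T,2T]$, where $\ell$ is bounded. Choose $\beta>0$ so small that $e^{-3\beta K}\ge M^{-1/2}$ for large $N$.

As $c\to\infty$, we have $E\Psi_k\to0$ uniformly. Moreover, $\{\sum_S(|z_k|-c/8)_+^2\}^{1/2}$ is a 1-Lipschitz function of $G'$, whose covariance matrix is bounded. For large $c$, Gaussian concentration therefore gives

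$$P\Big(\sum_S\Psi_k>\beta M\Big)\le e^{-\kappa M}.$$

By (17), $\hat A\subset[-3T,3T]$ outside an event of negligible probability. Hence $\mathcal V=O(T)$.

With this $c$ fixed, choose $\epsilon$ small. On $[1,2\epsilon T]$ we have $\ell\ge\kappa\epsilon^{-\alpha}$. By (11), each run of $K=\lceil\log N\rceil$ sites in this interval is entirely insignificant with probability $O(N^{-3})$.

Thus $\hat A$ contains all $s$ with $|s|\le\epsilon T$, except with probability $O(N^{-2})$. Hence $\mathcal B=O(T)$, which proves (ii). The last two proofs also establish Theorem 3.1. □

PROOF OF COROLLARY 3.2. For a suitable norm $\|\cdot\|$ defined by an inner product, $|R(s)|\asymp\psi(\|s\|)$. Here $\psi(u)=e^{-u^2}$ for a normal density, and $\psi(u)=(1+u)^be^{-u}$, for some real $b$, for a Student density. In both cases,

$$\psi(u-x)\ge\kappa e^{x/2}\psi(u)\qquad\text{for }0\le x\le u.$$

Condition (A) and the moment condition are clear.

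Some vertex $k_0$ of the unit cell containing $s$ satisfies $\|k_0\|^2\le\|s\|^2+C$. Outside a bounded set, some unit step reduces $\|k\|$ by a fixed amount. From within that bounded set, the origin is reached in a bounded number of steps. This proves (G).

At least half of the points $u\in[-1,1]^d$ satisfy $\|k+u\|^2\le\|k\|^2+C$, which gives (B).

Finally, $\Omega(t)$ lies between two balls of the norm whose radii are both asymptotic to $\sqrt{\log(1/t)}$ in the normal case, and to $\log(1/t)$ in the Student case. This gives (F). Now apply Theorems 2.1 and 3.1. □
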